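# LinUCB with Delay as Payoff Pays the Square of the Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Luo (2025) study linear bandits in which a payoff $u\in[0,1]$ is revealed after $Du$ rounds. They design an algorithm with delay overhead $\tilde O(D)$ and compare it experimentally with LinUCB run on the payoffs that have arrived. We ask what this benchmark costs in the worst case. Although only the last $D$ payoffs can be missing, its overhead turns out to be $\tilde\Theta(D^2)$.

We first prove a regret bound of $\tilde O(n\sqrt T+nD)+O(D^2)$ in dimension $n$. The overhead is also $\tilde O(n\chi D)$, where $\chi$ is the largest coefficient that one action can have on another in a basis expansion. We then show that the dependence on $D$ and $\chi$ is tight for i.i.d. action sets, with lower bounds that also cover linear Thompson sampling. Finally, we extend the quadratic lower bound to a fixed action set, for both rewards and losses. Thus, at $D=\sqrt T$, LinUCB can have nearly linear regret on instances where $\tilde O(\sqrt T)$ is achievable.

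## 1 Introduction

The payoff of a decision is often a waiting time, such as the length of a hospital stay or the time until a disease progresses. Small payoffs are then observed before large ones. Tang et al. (2024) and Schlisselberg et al. (2024) formalize this for multi-armed bandits (MAB) by making the delay proportional to the payoff.

Zhang et al. (2025) bring this model to linear bandits. They abandon the least-squares confidence ellipsoid, play only actions from a volumetric spanner, and obtain an overhead of $\tilde O(D)$, where $D$ is the maximum delay. Their experimental benchmark is LinUCB fitted to the available payoffs, which they do not analyze.

This benchmark is what a learning system does if nobody adapts it to delay. When delays are independent of payoffs, its overhead is linear in the delay (Howson et al., 2023). With delay as payoff, the available sample is biased, but the bias involves only the last $D$ rounds. One might therefore expect a linear overhead again. We ask: *how long can a bias that expires after $D$ rounds mislead least squares?*

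**Contributions.** The answer is about $D^2$ rounds.

- In Section 3, we bound the overhead of unmodified LinUCB by $\tilde O(nD)+O(D^2)$ and by $\tilde O(n\chi D)$. The *imbalance* $\chi$ measures the worst basis of the action set, whereas a spanner selects a good spanning set. It equals one for MAB.
- In Section 4, we prove that $D\min\{\chi,D\}$ is the correct worst-case order, up to factors polynomial in $n$ and $\log T$. We also show that the best constant enlargement of the confidence radius has regret $\tilde\Theta(\sqrt T+D^{2/3}T^{1/3})$ in dimension three.
- In Section 5, we remove the need for contexts. For rewards, four fixed actions in $\mathbb R^3$ force regret $\Omega(\min\{T,D^2/\log T\})$. For losses, $O(\log D)$ fixed actions force regret $\tilde\Omega(\min\{T,D^2\})$.

**Related works.** Lancewicki et al. (2021) treat general payoff-dependent delays in MAB. Schlisselberg, Zhang and Mansour (2026) give near-optimal elimination algorithms for the linear case and prove that overhead $\Omega(D)$ is unavoidable with delay as payoff. They observe that ignoring missing payoffs introduces bias, and they correct for it. To our knowledge, the cost of leaving it uncorrected has not been determined before.

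The closest negative result is due to Lattimore et al. (2020), who show that contextual LinUCB fails under misspecification. Section 4 borrows their idea of forcing observations whose errors are magnified by extrapolation. A term quadratic in an adversary's budget also appears in the upper bound of Bogunovic et al. (2021) for corrupted rewards. In our instances, the model is exactly linear, each action has i.i.d. payoffs, and every payoff is eventually reported correctly. In Section 5, moreover, no observation is forced.

## 2 Preliminary

We write $x=y\pm z$ for $|x-y|\le z$, and $\tilde O$ hides factors polylogarithmic in $T$ and $D$.

**Model.** We use the model of Zhang et al. (2025), with $D$ a positive integer. The unknown parameter $\theta$ and the finite action sets $\mathcal A_t$ lie in the nonnegative part of the unit ball of $\mathbb R^n$. Playing $a_t\in\mathcal A_t$ generates a payoff $u_t=\langle a_t,\theta\rangle+\eta_t\in[0,1]$. The noise $\eta_t$ has mean zero given $a_t$ and the whole past. The payoff is revealed at the end of round $t+\lceil Du_t\rceil$.

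Payoffs are either losses or rewards, and $\mathrm{Reg}$ is the expected sum of the suboptimality gaps of $a_1,\dots,a_T$. At round $t$, earlier rounds split into the *available* set $O_t$ and the *pending* set $E_t\subseteq\{t-D,\dots,t-1\}$. For a Bernoulli payoff, a zero is available in the next round, and a one is pending for exactly $D$ rounds.

**LinUCB on available feedback.** We fix the regularizer to one and put
$$H_t=I+\sum_{s\in O_t}a_sa_s^\top,\qquad \hat\theta_t=H_t^{-1}\sum_{s\in O_t}a_su_s,\qquad \|a\|_t=\|a\|_{H_t^{-1}}.$$
For losses, LinUCB minimizes $L_t(a)=\langle a,\hat\theta_t\rangle-\beta_t\|a\|_t$. For rewards, it maximizes $U_t(a)=\langle a,\hat\theta_t\rangle+\beta_t\|a\|_t$. Ties are broken arbitrarily, and the radii $1\le\beta_1\le\dots\le\beta_T$ are deterministic. The *standard radius*, used by Zhang et al., is
$$\beta_t^\circ=1+\sqrt{2\log T+\gamma_t},\qquad \gamma_t=n\log(1+t/n).$$

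Suppose some data give the estimator $\bar\theta$ and inverse design matrix $\Sigma$. Add $N$ observations of an action $b$ with average $\bar u$, and let $v=b^\top\Sigma b$. By the Sherman–Morrison formula,
$$\hat\theta=\bar\theta+\frac{N(\bar u-\langle b,\bar\theta\rangle)}{1+Nv}\,\Sigma b,\qquad H^{-1}=\Sigma-\frac{N}{1+Nv}\,\Sigma bb^\top\Sigma. \tag{1}$$

Let $V_t=I+\sum_{s<t}a_sa_s^\top$ and $w_t=\|a_t\|^2_{V_t^{-1}}$. Since $\eta_t$ is conditionally $\frac12$-sub-Gaussian, the following applies.

**Proposition 2.1** (Abbasi-Yadkori et al., 2011). *We have $\sum_{t\le T}w_t\le2\gamma_T$. With probability at least $1-1/T$, for all $t$,*
$$\Big\|\sum_{s<t}\eta_sa_s\Big\|_{V_t^{-1}}\le\tfrac12\sqrt{2\log T+\gamma_t}.$$

We also use the maximal inequality for averages: nonnegative i.i.d. variables satisfy $\Pr[\sup_m\frac1m\sum_{i\le m}X_i>x]\le\mathbb E[X_1]/x$.

## 3 First Step: An Upper Bound

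**Challenges.** Membership in $O_t$ depends on the noise, so the confidence ellipsoid need not contain $\theta$. In MAB, missing payoffs bias only the estimate of their own action. In linear bandits they also bias other actions, possibly by much more.

**Our ideas.** We show that the ellipsoid is valid except in rounds where recent actions have large leverage, and we count those rounds. Separately, we control how much the bias can be magnified by the following quantity.

**Definition 3.1** (Imbalance). Let $\mathcal A$ be the set of all actions that can be offered. Its imbalance is
$$\chi=\sup\frac{|\det[S,a]|}{|\det[S,b]|},$$
over $a,b\in\mathcal A$ and lists $S$ of $n-1$ vectors from $\mathcal A\cup\{e_1,\dots,e_n\}$ with $\det[S,b]\ne0$.

By Cramer's rule, this ratio is the absolute coefficient of $b$ when $a$ is expanded in the basis $(S,b)$. It is a version of the circuit imbalance from linear programming (Ekbatani et al., 2022). We have $\chi=1$ whenever the actions are, up to a common scale, the columns of a totally unimodular matrix.

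**Theoretical performance.**

**Theorem 3.2.** *Let $T\ge n$ and $\beta_t\ge\beta_t^\circ$ for all $t$. Put $r_t=\beta_t-1$ and $r=r_{\lceil\sqrt{nT}\rceil}$. For losses or rewards, and arbitrary action sets, LinUCB satisfies*
$$\mathrm{Reg}=O\Big(\beta_T\sqrt{T\gamma_T}+D\gamma_T\min\{\chi,\;1+D/r^2\}\Big).$$

Since $r^2\ge n\log(1+\sqrt{T/n})\ge\gamma_T/2$, the standard radius gives $\tilde O(n\sqrt T+nD)+O(D^2)$. The proof applies to any delays bounded by $D$.

### 3.1 Analysis

Work on the event of Proposition 2.1, whose complement contributes at most one to the regret. Like Howson et al. (2023), we compare $H_t$ with $V_t$. Put $\ell_t=\sum_{s=\max\{1,t-D\}}^{t-1}w_s$, so that
$$\sum_{s\in E_t}\|a_s\|^2_{V_t^{-1}}\le\ell_t,\qquad \sum_{t\le T}\ell_t\le2D\gamma_T.$$

At most $8D\gamma_T$ rounds have $\ell_t>1/4$, and we charge each of them regret one. In the other rounds, $H_t\succeq\frac34V_t$. The identity
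$$H_t(\hat\theta_t-\theta)=-\theta+\sum_{s<t}\eta_sa_s-\sum_{s\in E_t}\eta_sa_s$$
then gives
$$|\langle a,\hat\theta_t-\theta\rangle|\le\big(1+r_t/\sqrt3\big)\|a\|_t+B_t(a),\qquad B_t(a)=\sum_{s\in E_t}|a^\top H_t^{-1}a_s|. \tag{2}$$

**Step 1.** By Cauchy–Schwarz, $B_t(a)\le\|a\|_t\sqrt{4D\ell_t/3}$. If $D\ell_t\le r_t^2/9$, the bound in (2) is at most $\beta_t\|a\|_t$, because $5/(3\sqrt3)<1$. Optimism then bounds the regret of the round by $2\beta_t\|a_t\|_t$. The condition fails in at most $\sqrt{nT}+18D^2\gamma_T/r^2$ rounds.

**Step 2.** We use a classical determinant expansion for weighted least squares (see Ben-Tal and Teboulle, 1990). The matrix $H_t$ is a sum of terms $xx^\top$, where each $x$ is an action or a coordinate vector. By Cauchy–Binet,
$$\det(H_t)\,a^\top H_t^{-1}b=\sum_S\det[S,a]\det[S,b],$$
where $S$ ranges over choices of $n-1$ of these terms. Comparing term by term with the case $a=b$ gives $|a^\top H_t^{-1}b|\le\chi\|b\|_t^2$ for all actions $a,b$. Hence $B_t(a)\le\frac43\chi\ell_t$, and the regret of the round is at most $2\beta_t\|a_t\|_t+\frac83\chi\ell_t$.

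**Combining everything.** Over the rounds with $\ell_t\le1/4$,
$$\sum_t\beta_t\|a_t\|_t\le\beta_T\sum_t\sqrt{4w_t/3}=O\big(\beta_T\sqrt{T\gamma_T}\big).$$
This also absorbs $\sqrt{nT}$. Steps 1 and 2 now give the two terms in the minimum. ∎

## 4 Lower Bounds for Contextual Linear Bandits

Call a learner *$\beta$-ellipsoidal* if, with probability at least $0.9$, every $a_t$ is optimal in $\mathcal A_t$ for some $\tilde\theta_t$ with $\|\tilde\theta_t-\hat\theta_t\|_{H_t}\le\beta$. LinUCB is $\beta_T$-ellipsoidal. Linear Thompson sampling (Agrawal and Goyal, 2013) draws $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\sigma_t^2H_t^{-1})$ with $\sigma_t>0$. It is $\beta$-ellipsoidal for $\beta=\max_t\sigma_t\cdot(\sqrt n+\sqrt{2\log(10T)})$.

**Our ideas.** Take two actions at distance $\varepsilon$, only one of which is noisy. After $t$ rounds, the pending payoffs create a spurious difference of order $D/t$ between their averages. Least squares explains it by a slope of order $\varepsilon D/(1+\varepsilon^2t)$. For $\varepsilon$ a large multiple of $\beta/D$, this slope exceeds the confidence radius until $t$ is of order $D^2/\beta^2$.

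**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds with $C_n=Cn^2$. Let $n\ge3$, $T\ge D$, $\beta\ge1+\sqrt{\log T}$ and $C_n\beta\le\chi\le D/(C_n\beta)$. For both losses and rewards, there is an instance of imbalance $\chi$ on which a $\beta$-ellipsoidal learner has*
$$\mathrm{Reg}\ge\min\{T,\;D\chi/\beta\}/C_n$$
*in each of these cases:*

1. *the learner is LinUCB, and the action sets are i.i.d.;*
2. *the learner is Thompson sampling, $n\ge2+10\log D$, and the action sets are i.i.d.;*
3. *the learner is arbitrary, and the action sets are independent with one change of distribution.*

*Proof.* Put $\kappa=1/\sqrt n$, $\nu=\kappa/4$ and $\varepsilon=\kappa/\chi$. Define
$$x=\tfrac12e_1,\qquad y=x+\varepsilon e_2,\qquad a^\star=\kappa e_2,\qquad \theta=(\nu,\theta_2,\nu,\dots,\nu).$$
For losses, $\theta_2=0$ and $x$ has Bernoulli payoffs. For rewards, $\theta_2=1/2$ and $y$ has Bernoulli payoffs. All other payoffs are deterministic.

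Each action set is drawn uniformly from $\{x\}$, $\{y\}$ and $\mathcal B=\{a^\star,e_3,\dots,e_n\}$. In $\mathcal B$, every $e_i$ has gap $\nu$. Checking the $2\times2$ determinants in the first two coordinates shows that the imbalance is $\kappa/\varepsilon=\chi$. Let
$$t_0=\lfloor\nu D\rfloor,\qquad T_0=\min\{T,\;\nu^2D\chi/(320\beta)\}\ge D.$$
In case 3, remove $a^\star$ from $\mathcal B$ during the first $t_0$ rounds.

Suppose that $a^\star$ has not yet been played. Let $N_x,N_y$ be the available counts and $\bar u_x,\bar u_y$ the available averages. Two applications of (1) give
$$\hat\theta_{t,2}=\frac{\varepsilon(\bar u_y-m)}{\varepsilon^2+1/(4+N_x)+1/N_y},\qquad m=\frac{N_x\bar u_x}{4+N_x}, \tag{3}$$
with $\hat\theta_{t,2}=0$ if $N_y=0$. Put $z_t=\hat\theta_{t,2}$ for losses and $z_t=-\hat\theta_{t,2}$ for rewards.

**Step 1: rounds $t\le t_0$.** The Bernoulli action has returned only zeros, so $z_t\ge0$. No payoff of $e_3,\dots,e_n$ has arrived. LinUCB therefore strictly prefers $e_3$ to $a^\star$, because $\kappa<1$.

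Thompson sampling can choose $a^\star$ only if its perturbation in coordinate 2 has size at least $\sigma_t/\kappa$, or if none of the coordinates $3,\dots,n$ has a favorable perturbation of size at least $\sigma_t$. This has probability at most $2e^{-n/2}+0.85^{n-2}\le1/(10D)$. In all three cases, $a^\star$ is thus unplayed through round $t_0$ with probability at least $0.9$.

**Step 2: rounds $t_0<t\le T_0$.** The deterministic action among $x,y$ has delay at most $0.6\nu D+1$. Also, $\nu^2D$ is at least a large multiple of $\log T$. By the Chernoff and Azuma inequalities, with probability at least $0.9$, the set $\mathcal B$ occurs in at least $T_0/4$ of these rounds and the following hold in all of them:

- $N_x,N_y\ge t/10$;
- at least $\nu^2D/15$ Bernoulli ones are pending;
- the total noise generated so far is at most $\sqrt{2t\log T}\le D\sqrt{2/C_n}\le\nu^2D/100$.

Each pending one carries noise at least $0.9$. The available noise therefore sums to at most $-\nu^2D/20$.

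For losses, this gives $\bar u_y-m\ge\nu^2D/(20t)$. For rewards, using $\varepsilon t\le\kappa\nu^2D/(320\beta)$, it gives
$$m-\bar u_y\ge\frac{\nu^2D}{20t}-\frac\varepsilon2-\frac{20\nu}{t}\ge\frac{\nu^2D}{40t}.$$
In both cases, (3) yields
$$z_t\ge\frac{\varepsilon\nu^2D}{40(\varepsilon^2t+20)}\ge\frac{\nu^2D}{80}\min\Big\{\frac1{\varepsilon t},\frac\varepsilon{20}\Big\}\ge\frac{4\beta}{\kappa}.$$

Since $H_t\succeq I$, each point of the ellipsoid is within $\beta$ of $\hat\theta_t$ in every coordinate. Such a point assigns $a^\star$ a loss of at least $3\beta$, or a reward of at most $-3\beta$. It assigns $e_3$ a value in $[-\beta,1+\beta]$, so $a^\star$ is not played.

By induction, with probability at least $0.7$, $a^\star$ is unplayed through round $T_0$ and the regret is at least $\nu T_0/4$. ∎

Enlarging the radius shortens the period of failure, but it does not restore the optimal rate.

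**Corollary 4.2.** *Let $n=3$ and $T\ge D$, and run LinUCB on losses with a constant radius $\beta\ge\beta^\circ_T$. Its worst-case regret over i.i.d. action sets is*
$$\tilde\Theta\big(\min\{T,\;\beta\sqrt T+D^2/\beta^2\}\big).$$
*The minimum over $\beta$ is $\tilde\Theta(\sqrt T+D^{2/3}T^{1/3})$.*

*Proof.* The upper bound follows from Theorem 3.2, since $D\le\beta\sqrt T+D^2/\beta^2$. If $D\ge C_3^2\beta^2$, Theorem 4.1 with $\chi=D/(C_3\beta)$ gives the term $D^2/\beta^2$. Otherwise this term is $O(\beta\sqrt T)$.

For the remaining term, give the fixed actions $e_1,e_2$ deterministic losses $0$ and $\Delta=\min\{1,\beta/\sqrt T\}$. If $e_1$ is played at least $T/2$ times, then at its last play the available count $N_2$ of $e_2$ satisfies $\beta/\sqrt{1+N_2}\le\Delta+\beta\sqrt{2/T}$. Thus $e_2$ is always played at least $T/6-1$ times. ∎

**Remark.** Known corrections do restore a linear overhead. Use the estimator $V_t^{-1}\sum_{s\in O_t}a_su_s$ with the bonus $\beta_t^\circ\|a\|_{V_t^{-1}}+\sum_{s\in E_t}|a^\top V_t^{-1}a_s|$. This follows the bonus of Lattimore et al. (2020) and the sign-dependent completions of Zhang et al. (2025) and Schlisselberg et al. (2026). Proposition 2.1 makes these intervals valid. The extra bonuses of the played actions sum to at most $\sum_t(Dw_t+\ell_t)/2\le2D\gamma_T$, so the regret is $\tilde O(n\sqrt T+nD)$.

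## 5 Extension to Non-Contextual Linear Bandits

**Challenges.** With a fixed action set, nothing forces the plays that create the bias. LinUCB must choose them itself for about $D^2$ rounds. It must also avoid the optimal action before any bias has accumulated.

**Our ideas.** For rewards, pending payoffs make a noisy action look worse. We place such an action next to a slightly inferior deterministic one. LinUCB plays the noisy action when its backlog is small and the deterministic one when the backlog is large. It thereby keeps the backlog at order $D$.

**Theorem 5.1** (Rewards). *There is an absolute constant $C$ such that, whenever $D\ge C\beta_T^2$, some instance with four fixed actions in $\mathbb R^3_+$ forces LinUCB to have*
$$\mathrm{Reg}\ge\min\{T,\;D^2/\beta_T^2\}/C.$$

For losses, pending payoffs make the current action look better. LinUCB then stays with it while the bias fades. We therefore build a ladder of actions with geometrically shrinking steps, in which consecutive steps form a slightly obtuse angle.

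The bias along the current step hides the next action weakly and the optimal action strongly. As the bias fades, the next action is uncovered first. Its shorter step magnifies the bias again, and the process repeats.

**Theorem 5.2** (Losses). *There is an absolute constant $C$ such that, for all $n,D,T$ and all radii, some instance with at most $n+1$ fixed actions in $\mathbb R^n_+$ forces LinUCB to have*
$$\mathrm{Reg}\ge\frac{\min\{T,D^2\}}{(n+\beta_T+\log D+D^{1/n})^{C}}.$$

With the standard radius and $T=D^2$, this is $D^{2-O(1/n)}$ in fixed dimension and $\tilde\Omega(D^2)$ for $n=\lceil\log D\rceil$. The algorithm of Zhang et al. has regret $\tilde O(D)$ on the same instances. The proofs are in Appendices A and B.

## 6 Conclusion

With delay as payoff, running LinUCB on the available feedback has worst-case overhead $\tilde\Theta(D^2)$, even on a fixed action set. Bounded imbalance rules this out, which is why the effect is absent in MAB. Our lower bounds have large constants, and we do not claim that they explain the experiments of Zhang et al. It remains open whether a fixed action set in constant dimension can force $\tilde\Omega(D^2)$ regret for losses.

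## A Omitted Details for Delay-as-Loss

We prove Theorem 5.2. Write $\beta=\beta_T$ and set $\beta_t=\beta$ for $t>T$. For a large absolute constant $C_0$, put
$$\Lambda=\max\{C_0(n+\beta+\log D),\,D^{1/(6n+66)}\},\quad R=\Lambda^6,\quad J=\lfloor\log_RD\rfloor-12\le n-1.$$
It suffices to show that $\mathrm{Reg}\ge R^{-30}\min\{T,D^2\}$. If $J<2$, then $D<R^{14}$, and the first round on the actions $\{e_1,e_1/2\}$ with $\theta=e_1$ is enough. Assume $J\ge2$.

**The instance.** Set
$$p=\Lambda^{-1},\quad\alpha=\Lambda^{-2},\quad\tau=\Lambda^{-3},\quad\rho=R^{-4},\quad\varepsilon_j=R^{-j},\quad s_j=\sqrt{\Lambda^4\varepsilon_j/D}.$$
For $j\le J$ we have
$$D\varepsilon_j\ge R^{12},\qquad s_j\le R^{-11/2}\varepsilon_j,\qquad s_{j-1}=\sqrt R\,s_j. \tag{4}$$

Choose an orthonormal basis $f_0,\dots,f_{n-1}$ with $f_0=(1,\dots,1)/\sqrt n$. Define
$$b_0=f_0,\qquad b_j=b_{j-1}+\varepsilon_j(f_j-\alpha f_{j-1})\quad(1\le j\le J),$$
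$$a^\star=b_J-\rho\sum_{i=0}^Jf_i,\qquad\theta=pf_0-\tau\sum_{i=1}^Jf_i.$$
Each of these vectors has the form $xf_0+y$ with $y\perp f_0$ and $\|y\|_2\le x/\sqrt n$, so it is nonnegative. Every action other than $b_0$ has squared norm at most $(1-\alpha/R)^2+9/R^2<1$.

The means $\mu_j=\langle b_j,\theta\rangle$ lie in $[0.9p,p]$ and satisfy $\mu_{j-1}-\mu_j\ge\tau\varepsilon_j/2$. Every $b_j$ has gap at least $\rho p/2$. The losses of $b_0$ and $a^\star$ are deterministic, and the others are Bernoulli. Draw each action's loss sequence in advance.

**Event A.** For each $1\le j\le J$:

- for every $m$, at least half of the first $m$ losses of $b_j$ are zero;
- any $m$ consecutive losses among its first $D^2$ sum to $m\mu_j\pm\sqrt{m\Lambda}$.

By the maximal and Hoeffding inequalities, Event A fails with probability at most $2Jp+2JD^4e^{-2\Lambda}\le1/2$. We assume it from now on. If $b_j$, $j\ge1$, has been played at most $D^2$ times, and has $P$ pending losses and $N$ available losses of average $\bar u$, then
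$$N(\mu_j-\bar u)=(1-\mu_j)P\pm\sqrt{2N\Lambda},\qquad P\le1.1pD. \tag{5}$$

**Notation for a round.** Suppose that only $b_0,\dots,b_j$ have been played, where $1\le j<J$. Let $(\bar\theta,\Sigma)$ come from the available losses of $b_0,\dots,b_{j-1}$. For $i\ge j$, we have $\langle f_i,\bar\theta\rangle=0$ and $\Sigma f_i=f_i$. Let $N,\bar u$ refer to $b_j$, and put
$$c=b_j-\varepsilon_jf_j,\qquad\phi=\langle c,\bar\theta\rangle,\qquad v=\varepsilon_j^2+\|c\|_\Sigma^2,$$
$$h=\frac{Nv}{1+Nv},\qquad z=\frac{\varepsilon_jN(\phi-\bar u)}{1+Nv}.$$
By (1),
$$\hat\theta_t=\bar\theta-z\,(f_j+\Sigma c/\varepsilon_j). \tag{6}$$

The first lemma compares the unplayed actions.

**Lemma A.1.** *In such a round:*

- *(a) $L_t(b_k)>L_t(b_{j+1})$ for $k\ge j+2$.*
- *(b) If $z>\Lambda^3/10$, then $L_t(b_{j+1})>L_t(b_j)$.*
- *(c) If $z\ge0$ and $Nv\le3$, then $L_t(b_{j+1})\ge L_t(b_j)+\beta_t\alpha\varepsilon_j\varepsilon_{j+1}/8$.*
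- *(d) If $z\le\Lambda^2/4$ and $N\ge s_j^{-2}$, then $L_t(b_{j+1})<L_t(b_j)$.*
- *(e) $L_t(a^\star)\ge L_t(b_J)-\rho\big(\sum_i\langle f_i,\hat\theta_t\rangle+\beta_t\sqrt n\big)$.*

*Proof.* The actions $b_k$ and $b_{j+1}$ agree on $f_0,\dots,f_j$. On the remaining directions, $\hat\theta_t$ vanishes and $H_t$ is the identity. There, $b_{j+1}$ has squared norm $\varepsilon_{j+1}^2$, while $b_k$ has squared norm at most $\varepsilon_{j+1}^2(1-\alpha/R+2/R^2)$. This proves (a).

By (6),
$$L_t(b_{j+1})-L_t(b_j)=\alpha\varepsilon_{j+1}z-\beta_t(\|b_{j+1}\|_t-\|b_j\|_t).$$
The difference of norms is at most $2\varepsilon_{j+1}$, which gives (b). In (d), it is at least $\varepsilon_{j+1}-s_j\ge\varepsilon_{j+1}/2$.

In (c), equation (1) gives $f_j^\top H_t^{-1}b_j=\varepsilon_j/(1+Nv)\ge\varepsilon_j/4$. Hence
$$\|b_j\|_t^2-\|b_{j+1}\|_t^2\ge\alpha\varepsilon_j\varepsilon_{j+1}/2-2\varepsilon_{j+1}^2\ge\alpha\varepsilon_j\varepsilon_{j+1}/4.$$
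Both norms are at most one, so (c) follows. Part (e) is the triangle inequality. ∎

Let $N_i$ be the available count of $b_i$, and let $P'$ be the pending count of $b_{j-1}$. Call the earlier data *settled* if:

- no loss of $b_0$, or of $b_i$ with $i\le j-2$, is pending;
- each $b_i$ with $i<j$ has at most $D^2$ plays and $N_i\ge s_i^{-2}$;
- the quantity $q=(1-\mu_{j-1})P'/(N_{j-1}\varepsilon_{j-1})$ is at most $\Lambda^3$.

**Lemma A.2.** *If the earlier data are settled, then:*

- *(a) $\|b_i\|_\Sigma\le s_i$ and $\langle b_i,\bar\theta\rangle\in[0,1]$ for $i<j$, and $\|c\|_\Sigma\le2s_{j-1}$. In particular, $v=\varepsilon_j^2(1+O(R^{-10}))$.*
- *(b) $\phi=\mu_j-(\varepsilon_{j-1}-\alpha\varepsilon_j)q\pm\varepsilon_j$.*
- *(c) If $z\ge0$ and $\max\{q,z\}\ge\Lambda^2/70$, then $L_t(a^\star)>L_t(b_J)$.*
- *(d) If $0\le z\le\varepsilon_jD$, then $L_t(b_i)>L_t(b_j)$ for $i\le j-2$. This also holds for $i=j-1$ if, in addition, $q=0$ and $z\ge5$.*

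*Proof.* We have $\|b_i\|_\Sigma\le N_i^{-1/2}\le s_i$. Induction on the identity $f_i=(b_i-b_{i-1})/\varepsilon_i+\alpha f_{i-1}$ gives
$$\|f_i\|_\Sigma\le3s_{i-1}/\varepsilon_i\le3R^{-5}\qquad(1\le i<j).$$
The bound on $c=b_{j-1}-\alpha\varepsilon_jf_{j-1}$ follows.

Let $x$ be the projection of $\theta-qf_{j-1}$ onto the span of $f_0,\dots,f_{j-1}$. By (5), the available averages satisfy $\bar u_i=\langle b_i,x\rangle\pm\sqrt{2\Lambda/N_i}$ for $i<j$. The vector $\bar\theta$ minimizes the nonnegative quadratic $F(y)=\|y\|_2^2+\sum_{i<j}N_i(\langle b_i,y\rangle-\bar u_i)^2$. Therefore
$$\|x-\bar\theta\|_{\Sigma^{-1}}^2=F(x)-F(\bar\theta)\le(1+q)^2+2n\Lambda=O(\Lambda^6).$$
Thus $\langle a,\bar\theta\rangle=\langle a,x\rangle\pm O(\Lambda^3)\|a\|_\Sigma$ for every $a$. Taking $a=b_i$ completes (a), and taking $a=c$ gives (b).

Taking $a=f_i$ and using (6) gives $\sum_i\langle f_i,\hat\theta_t\rangle\le1-q-z/2$ when $z\ge0$. Lemma A.1(e) then proves (c).

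For the indices $i$ in (d), equation (6) and part (b) give
$$L_t(b_i)-L_t(b_j)\ge\big[\mu_i-\mu_j-\varepsilon_j-O(\Lambda^3s_i)\big]+z\varepsilon_j-\frac{2zs_is_{j-1}}{\varepsilon_j}.$$
The bracket is at least $\tau\varepsilon_{i+1}/4$ for $i\le j-2$, and at least $-2\varepsilon_j$ for $i=j-1$. If $i\ge j-6$, the subtracted fraction is at most $z\varepsilon_j/2$ by (4). If $i\le j-7$, it is at most
$$2Ds_is_{j-1}\le2\Lambda^4\varepsilon_{i+3}<\tau\varepsilon_{i+1}/4.$$
The difference is positive in every case. ∎

Let $t_j$ be the first round in which $b_j$ is played, and put $\bar m_j=20D/(\Lambda^3\varepsilon_j)\le D^2/R^{12}$. The next lemma shows that LinUCB climbs the ladder one action at a time.

**Lemma A.3.** *For $1\le j<J$, the time $t_{j+1}$ is finite, and only $b_0,\dots,b_j$ are played before it. Every round in $[t_j,t_{j+1})$ plays $b_j$, except that when $j=1$ the first $R^6$ of these rounds may also play $b_0$. At round $t_{j+1}$, action $b_j$ has at most $\bar m_j$ plays and at least $2s_j^{-2}$ available losses.*

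*Proof.* We use induction on $j$ and, within each stage, on the round.

**Step 1: rounds up to $t_1+D$.** Let $d_0=\lceil pD\rceil$. Being the longest action, $b_0$ is played in rounds $1,\dots,d_0+1$. Afterwards, $N_0\ge\min\{t-d_0-1,\,d_0+1\}$.

Use the notation above with $j=1$. Through round $t_1+D$, action $b_1$ returns only zeros. We have $\phi\ge p/3$, $z\ge0$ and $\sum_i\langle f_i,\hat\theta_t\rangle\le1-z$. Either $N\le N_0$ or $v\le2\varepsilon_1^2$, so $Nv\le1+2N\varepsilon_1^2$.

If $N\varepsilon_1^2\le1$, parts (a), (c) and (e) of Lemma A.1 exclude all actions but $b_0,b_1$, because $\rho(1+\beta_t\sqrt n)<\beta_t\alpha R^{-3}/8$. Otherwise $z\ge pR/12>\Lambda^3$, and parts (a), (b) and (e) do the same.

Write $\bar L_t$ for the index computed from $(\bar\theta,\Sigma)$. For any $j$, if $\phi\ge0$ and $b_j$ has returned only zeros, (1) gives
$$L_t(b_j)\le\bar L_t(b_j)-(\phi-\beta\sqrt v)h,\qquad L_t(b_{j-1})\ge\bar L_t(b_{j-1})-\phi h\,\frac{|b_{j-1}^\top\Sigma c|}{v}. \tag{7}$$
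Once $N_0\ge R^6$, we have $\bar L_t(b_1)<\bar L_t(b_0)$, since $b_1$ has a smaller estimate and a larger width. Also $|b_0^\top\Sigma c|/v\le R^{-4}$, so (7) gives $L_t(b_1)<L_t(b_0)$. Hence $b_0$ is not played in any round from $d_0+R^6+1$ to $t_1+D$, and all its losses have arrived by round $t_1+D$.

**Step 2: rounds $t=t_j+m$ with $j\ge2$ and $1\le m\le D$.** By induction, the previous stage lasted more than $2D$ rounds, and (5) gives $q\le\Lambda^3$. The earlier data are therefore settled from round $t_j$ on.

Action $b_j$ has returned only zeros, and $m/2\le N\le m$. Hence
$$\phi\in[p/2,2p],\qquad h\ge\tfrac14\min\{1,m\varepsilon_j^2\},\qquad \frac{ph}{3\varepsilon_j}\le z\le\varepsilon_jD.$$
Either $Nv\le3$ or $z\ge p/(4\varepsilon_j)>\Lambda^3$. In both cases, Lemma A.1 excludes every $b_k$ with $k>j$. Lemma A.2(d) excludes $b_i$ for $i\le j-2$.

If $m\le D/2$, Event A gives $P'\ge pD/3$. Since $N_{j-1}\le\bar m_{j-1}$, we get $q\ge\Lambda^2/70$. If $m>D/2$, the bounds above give $z\ge\Lambda^2$. Lemma A.2(c) therefore excludes $a^\star$.

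It remains to exclude $b_{j-1}$. Put $s=s_{j-1}$. Since $b_j$ was chosen at round $t_j$, we have $\bar L_{t_j}(b_{j-1})\ge\bar L_{t_j}(b_j)$. Each later round adds at most one loss of $b_{j-1}$ to the earlier data.

For $a\in\{b_{j-1},b_j\}$, we have $|a^\top\Sigma b_{j-1}|\le2s^2$. By (1), one such loss changes the estimate of $a$ by at most $2s^2$ and its width by at most $2s^3$. Increasing $\beta_t$ only favors $b_j$, because $\|b_j\|_\Sigma\ge\varepsilon_j>s$. Thus $\bar L_t(b_{j-1})-\bar L_t(b_j)\ge-8ms^2$, and (7) gives
$$L_t(b_{j-1})-L_t(b_j)\ge\frac p{16}\min\{1,m\varepsilon_j^2\}-8ms^2>0.$$
The last inequality uses $s^2\le R^{-10}\varepsilon_j^2$ and $Ds^2\le\Lambda^{-2}$. So $b_j$ is played.

**Step 3: rounds $t>t_j+D$, for any $j\ge1$.** Suppose the stage has not ended before round $t$, and that $b_j$ has $m\le\bar m_j$ plays. The earlier data are settled with $q=0$, and $m/2\le N\le m$.

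At least $D-R^6$ of the last $D$ rounds played $b_j$, so its pending count lies in $[0.8pD,1.1pD]$. By (5) and Lemma A.2(b),
$$z=\frac{\varepsilon_jg}{1+Nv}\pm1\qquad\text{for some }g\in[pD/2,\,2pD]. \tag{8}$$
Since $N\le\bar m_j$, this gives $\Lambda^2/50\le z\le\varepsilon_jD$. Lemmas A.1(a) and A.2(c,d) leave only $b_j$ and $b_{j+1}$.

If $m=\lfloor\bar m_j\rfloor$, then $N\ge s_j^{-2}$, and (8) gives $z\le\Lambda^2/4$. Lemma A.1(d) forces $b_{j+1}$, so the stage ends by this time. Whenever $b_{j+1}$ is chosen, Lemma A.1(b) gives $z\le\Lambda^3/10$. Then (8) gives $N\ge2D/(\Lambda^4\varepsilon_j)=2s_j^{-2}$. ∎

*Proof of Theorem 5.2.* On Event A, Lemma A.3 shows that $a^\star$ is unplayed for at least $2s_{J-1}^{-2}\ge DR^{J-2}\ge D^2/R^{15}$ rounds. Hence
$$\mathrm{Reg}\ge\frac{\rho p}{4}\min\{T,D^2/R^{15}\}\ge R^{-30}\min\{T,D^2\}.\qquad∎$$

## B Omitted Details for Delay-as-Reward

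We prove Theorem 5.1. Write $\beta=\beta_T$ and set $\beta_t=\beta$ for $t>T$. Let $A$ be a large absolute constant, and let $C$ be large in terms of $A$. Constants in $O(\cdot)$ do not depend on $A$.

**The instance.** Set
$$\rho=\frac1{A\beta},\qquad\varepsilon=\frac{A^3\beta}D,\qquad\delta=A^2\beta\varepsilon,\qquad T_0=\lfloor\varepsilon^{-2}\rfloor,$$
so that $\delta=\varepsilon^2D/A$. Let $\theta=(0.2,\,0.15,\,0)$ and
$$b=0.9e_1,\qquad c=e_2,\qquad y=(1-\delta)b+3\delta c+\varepsilon e_3,\qquad a^\star=0.5b+0.7c+\rho e_3.$$
Their means are $0.18$, $0.15$, $\mu_y=0.18+0.27\delta$ and $0.195$. Every suboptimal action has gap at least $0.01$.

The rewards of $b$ and $a^\star$ are deterministic. Action $c$ pays $0.1$ with probability $17/18$ and pays $1$ otherwise. Action $y$ pays $0$ with probability $p=10^{-3}$ and pays $\mu_y+\eta$ otherwise, where $\eta=p\mu_y/(1-p)$. Its nonzero rewards have delay $d=\lceil D(\mu_y+\eta)\rceil\le0.19D$. Put
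$$t_1=\lceil0.1D\rceil+1,\qquad t_2=t_1+\lceil0.18D\rceil+1,\qquad t_3=t_2+\lceil D/A\rceil.$$

**Event B.** The reward sequences, drawn in advance, satisfy:

- The first reward of $c$ is $0.1$, and its first $t_1$ rewards average $0.15\pm10/\sqrt D$.
- For every $m$, at most $m/100$ of the first $m$ rewards of $y$ are zero.
- All partial noise sums over the first $T_0$ rewards of $y$ have absolute value at most $\sqrt{T_0}\le D/A^3$.
- Any $m\le D$ consecutive rewards among these contain $(1-p)m\pm\sqrt{2D\log D}$ nonzero values.

The Chebyshev, maximal, Kolmogorov and Hoeffding inequalities show that Event B has probability at least $1/2$. We assume it below.

**Step 1: rounds $t\le t_2$.** While the only available rewards are values $0.1$ from $c$, we have $U_t(b)=0.9\beta_t$ and
$$U_t(y)\le0.3\delta+\beta_t(0.9-0.8\delta)<U_t(b).$$
With $w=\max\{\|b\|_t,\|c\|_t\}\ge0.9$, we also have
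$$U_t(a^\star)\le0.07+0.87\beta_tw<\beta_tw\le\max\{U_t(b),U_t(c)\}.$$
Thus $c$, the longest action, is played through round $t_1$. After that, $U_t(c)\le0.1+\beta_t/\sqrt2<U_t(b)$. So $b$ is played through round $t_2$, when its first reward arrives.

**Step 2: the estimates.** Let $P_t$ be the pending count of $y$. We show by induction that, for $t_2<t\le T_0$, only $b$ and $y$ are played and $P_t\le2D/(\eta A)+1$.

Let $M$ be the number of plays of $y$ so far, and let $N_b$ be the available count of $b$. If $t-t_2\le t_2-t_1$, then $N_b\ge t-t_2\ge M$. Otherwise $t\ge0.46D$. The bound on the backlog limits the nonzero rewards of $y$ in every window of $d$ rounds, so $M=O(t/A)$ and $N_b\ge t-0.29D-M\ge t/3$. In both cases $M\le N_b$. Moreover, $N_b\ge D/A$ once $t\ge t_3$.

Let $(\bar\theta,\Sigma)$ come from the data of $b$ and $c$. The matrix $\Sigma$ is diagonal, with
$$v_b=\|b\|_\Sigma^2\le1/N_b,\qquad\langle b,\bar\theta\rangle=0.18-\tfrac29v_b,\qquad v_c=\|c\|_\Sigma^2=O(1/D).$$
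The estimate $\langle c,\bar\theta\rangle$ always lies in $[0.099,0.151]$. It is at most $0.1$ for $t\le D$, and equals $0.15\pm O(D^{-1/2})$ for $t>2D$.

Let $N,\bar u$ be the available count and average of $y$, and put $v=\|y\|^2_\Sigma$. Since $v\le v_b+2\varepsilon^2$, we have $Nv\le3$. Also,
$$N|\langle y,\bar\theta\rangle-\mu_y|=O\big(1+\delta D+\delta T_0/\sqrt D\big)=O(D/A^3).$$
Therefore (1) gives
$$\hat\theta_t=\bar\theta-g\,\Sigma y,\qquad g=\frac{N(\langle y,\bar\theta\rangle-\bar u)}{1+Nv}=\frac{\eta P_t+O(D/A^3)}{1+Nv}. \tag{9}$$

Nonzero rewards of $y$ exceed $\langle y,\bar\theta\rangle$, and there are at most $M/100$ zeros. Hence $g\le0.002N_b$. By (1), we also have $\|b\|_t^2\ge v_b/(1+Nv)\ge v_b/4$. Together these give $U_t(b)\ge0.178$.

The data of $y$ change the estimate of $c$ by only $O(\delta)$. So $U_t(c)\le0.11$ for $t\le D$, and $U_t(c)\le0.16$ always. In particular, $c$ is not played.

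**Step 3: the backlog regulates itself.** For $t\ge t_3$, equation (9) gives $\langle b,\hat\theta_t\rangle\in[0.17,0.19]$. Also $\beta\|y-b\|_t\le0.02\delta$. Consequently,
$$U_t(y)-U_t(b)=\varepsilon^2(\kappa_tD/A-g)\qquad\text{for some }\kappa_t\in[0.08,0.31].$$
By (9), $y$ beats $b$ if $P_t\le D/A$, and $b$ beats $y$ if $P_t\ge2D/(\eta A)$. This preserves the upper bound on the backlog, which is automatic through round $t_3$.

We claim that $P_t\ge D/(2A)$ for $t\ge t_3+d$. If $P_s\le D/A$ for all $s\in[t-d,t)$, then all these rounds played $y$, and $P_t\ge d/2$. Otherwise, let $s$ be the last round in this interval with $P_s>D/A$.

Rounds $s+1,\dots,t-1$ all played $y$. Between rounds $s$ and $t$, the backlog therefore gains the nonzero rewards of at least $t-s-1$ consecutive plays of $y$. It loses those of at most $t-s$ consecutive plays. Event B gives
$$P_t\ge D/A-1-2\sqrt{2D\log D}\ge D/(2A).$$

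**Combining everything.** Since $U_t$ is sublinear and $\hat\theta_{t,3}=-\varepsilon g$,
$$U_t(a^\star)-U_t(b)\le-0.5\,U_t(b)+0.7\,U_t(c)+\frac1A-\frac{A^2g}{D}.$$
For $t\le D$, we have $g\ge-O(D/A^3)$, so the right side is at most $-0.089+0.077+O(1/A)<0$. For $t>D\ge t_3+d$, Step 3 and (9) give $g\ge\eta D/(10A)$. The last term is then at most $-\eta A/10\le-1$, and the right side is again negative.

This completes the induction. On Event B, $a^\star$ is unplayed through round $T_0$, so
$$\mathrm{Reg}\ge0.005\min\{T,T_0\}\ge\min\{T,D^2/\beta^2\}/C.\qquad∎$$
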